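# Global Optimization and Short Subtraction-Free Certificates for Difference of log-sum-exp Networks in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound on the output of a difference of log-sum-exp (DLSE) network amounts to the positivity of a difference of two posynomials. We prove that, in any fixed number of variables, such a difference can be computed exactly and cheaply without subtraction. Let $P$ and $Q$ have $K$ terms with integer exponents of absolute value at most $D$, and let $P\ge(1+\varepsilon)Q$ on the positive orthant. Then $P-Q$ has a circuit of additions, multiplications and divisions, with positive constants, whose size is polynomial in $K$, $\log D$ and $\log(1/\varepsilon)$. This improves exponentially, in both the degree and the margin, on the size given by Pólya's theorem. We also show that, in fixed dimension, a DLSE network with rational parameters can be minimized globally over a rational polytope in time polynomial in the input length and the number of digits required, and that the resulting bound has a subtraction-free certificate of polynomial size. When the dimension is part of the input, any error above $T\log K$ is achievable in polynomial time, where $T$ is the temperature and $K$ the width of the subtracted network. The error $(1-\delta)T\log K$ is NP-hard to achieve for each fixed $\delta\in(0,1)$.

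## I. Introduction

### A. Motivation

Calafiore, Gaubert and Possieri [1] introduced DLSE networks as surrogate models for design: a network is fitted to data and then minimized over its inputs. These networks approximate all continuous functions on compact convex sets, whereas the log-sum-exp networks of [2] approximate only convex ones. The price is that the design problem is no longer convex. The method used in [1], an instance of the difference-of-convex algorithm [3], returns a candidate with no guarantee of global optimality. This leaves two questions: when can a global solution be found efficiently, and when does it have a short proof?

The second question is tied to the other theme of [1], subtraction-free expressions. In exponential coordinates, a network with rational parameters is $T\log(P/Q)$ for two posynomials $P,Q$. It exceeds $\lambda$ exactly when $P-e^{\lambda/T}Q>0$. A computation of this difference that never subtracts makes the inequality evident. Pólya's theorem provides such computations, but their size is exponential both in the number of digits of the weights and in the number of digits of accuracy.

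### B. Contribution

Our main result, Theorem 1, removes both exponentials when the number $n$ of variables is fixed. If $P\ge(1+\varepsilon)Q$, with $K$ terms and integer exponents bounded by $D$, then $P-Q$ has a subtraction-free circuit of size
$$\big(K+\log D+\log(1/\varepsilon)\big)^{c_n}.$$
The circuit computes $P-Q$ exactly, and the bound does not depend on the coefficients. This is an existence theorem: we count gates, constants have unit cost, and we do not optimize $c_n$.

It follows that, for fixed $n$, a rational function over $\mathbb Q$ that has any subtraction-free expression has a subtraction-free circuit of size polynomial in its degree and coefficient length (Corollary 1).

We then turn to design with rational data. Theorem 2 gives a global algorithm that runs in polynomial time for fixed $n$, with logarithmic dependence on the weights, the temperature and the accuracy. Corollary 2 provides the corresponding certificate for minimization over a polytope. Theorem 3 treats growing dimension. Unless P = NP, the best error achievable in polynomial time is $T\log K$ to leading order. Under the Exponential Time Hypothesis, the exponent $O(n)$ in Theorem 2 is optimal.

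### C. Related work

The existence of subtraction-free expressions is governed by theorems of Pólya [5] and Handelman [7]. The effective bound of Powers and Reznick [6] gives, for fixed $n$, expressions of size polynomial in the degree and in the inverse of the normalized minimum. Fomin, Grigoriev and Koshevoy [4] found short subtraction-free circuits for Schur functions and spanning tree polynomials. They also proved exponential lower bounds, for examples with either a growing number of variables or exponentially long coefficients. Corollary 1 shows that, in polynomial degree, no such example has both a fixed number of variables and short coefficients. General constructions of $(\max,+,-)$ circuits, the zero-temperature analogue, appear in [22]. That limit does not see the cancellation between $P$ and $Q$.

Relative entropy hierarchies certify lower bounds for differences of posynomials [8], [9]. We know of no bound for them that is polynomial in $\log D$ and $\log(1/\varepsilon)$. High-precision algorithms are known for convex geometric programs [10], for sums of $n+2$ monomials in $n$ variables [11], and for locating real roots of sparse univariate polynomials [12]. Exact optimization of sparse polynomials is NP-hard in growing dimension [11].

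Several of our tools are borrowed. Keeping only the dominant terms on each region of a polyhedral decomposition is the idea behind Viro's patchworking [15]. Lemma 2 is an elementary variant of the analytic parametrizations of Yomdin [13] and Binyamini and Novikov [14], and it uses discriminants as cylindrical decomposition does [16]. The identities in Lemma 1 are classical.

## II. Notation and technical preliminaries

### A. DLSE networks and posynomials

A $\mathrm{DLSE}_T$ network is a function $d=g_T-h_T$ on $\mathbb R^n$, where $T>0$,
$$g_T=T\log\sum_k e^{\ell_k/T},\qquad h_T=T\log\sum_k e^{\ell'_k/T},$$
and the $\ell_k,\ell'_k$ are affine, one for each hidden neuron. It has *rational parameters* if $T$ and the coefficients of these affine functions are rational.

In this paper a *monomial* is a function $cz^a$ on $\mathbb R^n_{>0}$ with $c>0$ and $a\in\mathbb Z^n$. A *posynomial* is a finite sum of monomials. Suppose that $d$ has rational parameters, and let $q$ be a common denominator of the slopes of all $\ell_k/T$ and $\ell'_k/T$. The substitution $z_i=e^{x_i/q}$ gives
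$$d=T\log(P/Q)\tag{1}$$
for two posynomials $P,Q$.

### B. Subtraction-free circuits

Fix a subfield $\mathbb F\subset\mathbb R$ containing the coefficients of the data. A *subtraction-free circuit* starts from $z_1,\dots,z_n$ and positive constants of $\mathbb F$. Each gate adds, multiplies or divides two earlier results, and the *size* is the number of gates. Every result is a rational function that is positive on $\mathbb R^n_{>0}$.

Our proofs build one circuit step by step. We write $a\preceq b$, and say that this relation has been *derived*, when $b-a$ is zero or has been computed. The functions $a$ and $b$ need not have been computed themselves. We write $|a|\preceq b$ for the pair $\pm a\preceq b$. With $O(1)$ gates, relations can be added, chained, and multiplied or divided by computed functions.

**Lemma 1 (Rules of derivation).**

(a) *From $|a|\preceq A$ and $|b|\preceq B$ one derives $|ab|\preceq AB$ with $O(1)$ gates.*

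(b) *If $a$ and $A$ have been computed and $k\ge1$ is an integer, each of $a\preceq A$ and $a^k\preceq A^k$ is derived from the other with $O(\log 2k)$ gates.*

(c) *For rational $\eta\in(0,1)$, from $|a|\preceq1$ one derives $0\preceq a^2+\eta$ with $O(\log(2/\eta))$ gates.*

*Proof.* For (a), use
$$2(AB\mp ab)=(A+a)(B\mp b)+(A-a)(B\pm b).$$

For (b), write $A^k-a^k=(A-a)h_k$. Then $h_k$ is computed by the recurrences $h_1=1$, $h_{2k}=(A^k+a^k)h_k$ and $h_{k+1}=Ah_k+a^k$.

For (c), put $p=1+a$, $q=1-a$ and $c=2(1-\eta)/(1+\eta)$. Then $(2+c)(a^2+\eta)=p^2+q^2-cpq$. As long as $c>0$, apply
$$p^2+q^2-cpq=\frac{p^4+q^4-(c^2-2)p^2q^2}{p^2+q^2+cpq}.$$
The denominator is subtraction-free. The numerator has the original form, with $(p,q,c)$ replaced by $(p^2,q^2,c^2-2)$. Each step multiplies $2-c$ by $2+c\ge2$. After $O(\log(2/\eta))$ steps we have $c\le0$, and no subtraction remains. ∎

### C. Size conventions

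In Sections III and IV, $n$ is fixed and $N\ge2$ is a size parameter. The symbol $\mathrm{poly}$ denotes a quantity at most $N^{O(1)}$. The exponents in a conclusion depend only on $n$ and on the exponents in the hypotheses.

A real polynomial in at most $n+1$ variables is *tame* if its degree is at most $\mathrm{poly}$ and its coefficients are at most $2^{\mathrm{poly}}$ in absolute value. Sums and products of $\mathrm{poly}$ tame polynomials are tame. So are compositions of a bounded number of them.

We often use the following consequence of Cauchy's estimates. If a function is holomorphic and bounded by $2^{\mathrm{poly}}$ on the polydisc of radius 4, then a Taylor polynomial with tame real and imaginary parts approximates it, on the polydisc of radius 2, to any prescribed accuracy $2^{-\mathrm{poly}}$.

## III. Positive polynomials on a box

### A. Preliminary: covering a box by cells

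A *chart* is a bijection $\varphi$ of $\mathbb R^r$ such that $\varphi$ and $\varphi^{-1}$ have tame polynomial components. Its *cell* is $\varphi([-1,1]^r)$. To *subdivide* a cell is to cut $[-1,1]^r$ into $\mathrm{poly}$ equal cubes and rescale each to $[-1,1]^r$.

A tame polynomial $G(x,y)$, with $x\in\mathbb R^r$ and $y\in\mathbb R$, is *regular* if it has degree $d\ge2$ in $y$ and the coefficient of $y^d$ is a constant $a\ge2^{-\mathrm{poly}}$.

**Lemma 2 (Covering lemma).** *Let $G(x,y)$ be regular.*

(i) *Let $2^{-\mathrm{poly}}\le\eta\le1$. The box $[-2,2]^r$ is covered by $\mathrm{poly}$ cells, each meeting the box, with the following property. For each chart $\varphi$ there is $c\in[0,\eta]$ such that the roots $\rho_1(t),\dots,\rho_d(t)$ of $G(\varphi(t),\cdot)+c$ are holomorphic on the polydisc of radius 4. On that polydisc, $|\rho_i|\le2^{\mathrm{poly}}$ and $|\rho_i-\rho_j|\ge2^{-\mathrm{poly}}$ for $i\ne j$.*

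(ii) *If $G\ge2^{-\mathrm{poly}}$ on $\mathbb R^{r+1}$, then $[-2,2]^{r+1}$ is covered by $\mathrm{poly}$ cells on each of which $\max G\le2\min G$.*

*Proof.* We use induction on $r$. Statement (i) for $r$ is deduced from (ii) for $r-1$, and (ii) for $r$ from (i) for $r$.

*Proof of (i).* The discriminant of $G+c$ with respect to $y$ is a polynomial in $c$ of degree $d-1$, with leading coefficient $\pm d^da^{d-1}$. Let $\Delta_i(x)$ be its value at $c_i=i\eta/d$, for $1\le i\le d$. These polynomials are tame. For each $x$, one of the $d$ numbers $c_i$ is at distance at least $\eta/(2d)$ from all $d-1$ roots in $c$. Hence
$$\sum_i\Delta_i(x)^2\ge2^{-\mathrm{poly}}\qquad(x\in\mathbb R^r).$$

We claim that the cells can be chosen so that, for each chart, some $\Delta_i\circ\varphi$ has modulus at least $2^{-\mathrm{poly}}$ on the whole polydisc. For $r=0$ this has just been proved.

For $r\ge1$, let $H=\sum_i\Delta_i^2+a'x_r^{d'}$. Here $d'$ is even and exceeds the degree of the sum, and $a'=2^{-\mathrm{poly}}$ is small enough that $H\le2\sum_i\Delta_i^2$ on the box. Then $H$ is regular in $x_r$, and we apply (ii) to it. Fix one of the resulting cells, and let $A^2$ be the maximum of $H$ on it.

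The polynomials $p_i=\Delta_i\circ\varphi$ are bounded by $A$ on $[-1,1]^r$ and have degree at most some $m\le\mathrm{poly}$. Markov's inequality gives $|\partial^\alpha p_i|\le m^{2|\alpha|}A$ on that cube. For $t_0$ in the cube and complex $t$, Taylor's formula then gives
$$|p_i(t)-p_i(t_0)|\le A\big(e^{m^2\|t-t_0\|_1}-1\big).\tag{2}$$
Subdivide, and keep only the small cubes containing a point $t_0$ with $\varphi(t_0)$ in the box. At such a point $\sum_ip_i^2\ge A^2/4$, so some $|p_i(t_0)|\ge A/(2\sqrt d)$. By (2), a subdivision into $\mathrm{poly}$ cubes ensures $|p_i|\ge A/(4\sqrt d)$ on the rescaled polydisc of radius 4. This proves the claim.

Take $c=c_i$. The roots are simple throughout the polydisc, which is simply connected, so they are holomorphic. Cauchy's root bound gives $|\rho_j|\le2^{\mathrm{poly}}$. The formula $a^{2d-2}\prod_{j<l}(\rho_j-\rho_l)^2$ for the discriminant then gives their separation.

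*Proof of (ii).* Let $G\ge\delta$, where $2^{-\mathrm{poly}}\le\delta\le1$, and apply (i) with $\eta=\delta/4$. Then $G\le G+c\le\frac54G$. Put $\theta=1/(20d)$.

The functions $\log|\rho_i-\rho_j|$ are harmonic and bounded by $\mathrm{poly}$ on the polydisc. Thus the logarithmic derivatives of $\rho_i-\rho_j$ are at most $\mathrm{poly}$ on $[-1,1]^r$. After subdividing, we have for all $t,t^*\in[-1,1]^r$
$$|(\rho_i-\rho_j)(t)-(\rho_i-\rho_j)(t^*)|\le\theta\,|(\rho_i-\rho_j)(t^*)|.\tag{3}$$
For real $t$ no root is real, and conjugation pairs $\rho_i$ with a root $\rho_{i'}$ whose index does not depend on $t$. The holomorphic function $\xi_i=(\rho_i+\rho_{i'})/2$ equals $\operatorname{Re}\rho_i$ for real $t$. By separation, $|\operatorname{Im}\rho_i|\ge\sigma$ there, for some $\sigma\ge2^{-\mathrm{poly}}$.

Consider a point $(\varphi(t^*),y^*)$ with $t^*\in[-1,1]^r$ and $|y^*|\le2$. Let $\rho_i(t^*)$ be a root nearest to $y^*$, and put $s^*=y^*-\xi_i(t^*)$. For each $j$, let $R_j=|y^*-\rho_j(t^*)|$. Then $R_j\ge\max(|s^*|,\sigma)$, and both $|\rho_i-\rho_j|$ and $|\rho_{i'}-\rho_j|$ are at most $2R_j$ at $t^*$. If $t\in[-1,1]^r$ and $|s-s^*|\le\theta\max(|s^*|,\sigma)$, then (3) gives
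$$\big|(\xi_i(t)+s-\rho_j(t))-(y^*-\rho_j(t^*))\big|\le3\theta R_j.$$
Take the product over $j$. On the set of these points $(\varphi(t),\xi_i(t)+s)$, the polynomial $G$ varies by a factor at most
$$\tfrac54\Big(\frac{1+3\theta}{1-3\theta}\Big)^d<2.\tag{4}$$

Since $|s^*|\le2^{\mathrm{poly}}$, its possible values are covered by $\mathrm{poly}$ intervals $I$ such that
$$\tfrac12\theta\sigma\le|I|\le\tfrac12\theta\max(|s|,\sigma)\qquad(s\in I).$$
Let $s_I$ be the midpoint of $I$, and let $\tilde\xi_i$ be a tame polynomial within $\theta\sigma/4$ of $\xi_i$ on $[-1,1]^r$. The map
$$(t,\tau)\mapsto\big(\varphi(t),\ \tilde\xi_i(t)+s_I+|I|\tau\big)$$
is a chart. If $s^*\in I$, its cell contains $(\varphi(t^*),y^*)$, and all its points have $|s-s^*|\le2|I|$. Hence (4) applies on this cell. The triples $(\varphi,i,I)$ that arise in this way give the required cover. ∎

### B. Elimination of subtraction

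The next result allows an exponentially small minimum.

**Proposition 1 (Positive polynomials on a box).** *Let $F$ be a tame polynomial in $r\le n+1$ variables, with coefficients in $\mathbb F$, such that $F\ge2^{-\mathrm{poly}}$ on $[-2,2]^r$. From $|\zeta_1|\preceq1,\dots,|\zeta_r|\preceq1$ one derives $0\preceq F(\zeta_1,\dots,\zeta_r)$ with $\mathrm{poly}$ gates.*

*Proof.* We use induction on $r$, the case $r=0$ being clear. Write the variables as $(x,y)$ and put $X=[-2,2]^{r-1}$. Let $\delta\in[2^{-\mathrm{poly}},1]$ be a rational lower bound for $F$. For a suitable $k\le\mathrm{poly}$ with $2k>\deg F$, the regular polynomial
$$G=F-\tfrac\delta2+\tfrac\delta8y^{2k}$$
is positive on $X\times\mathbb R$, because its last term dominates for $|y|\ge2$. Lemma 2(i), with $\eta=\delta/8$, gives charts $\varphi_j$ and constants $c_j$.

For real $t$ in the polydisc, conjugation permutes the roots in a way that does not depend on $t$. Each cell meets $X$, so no root is real. For real $t$ and $y$ we therefore have
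$$G(\varphi_j(t),y)+c_j=\tfrac\delta8\Big|\prod_{\operatorname{Im}\rho_i>0}(y-\rho_i(t))\Big|^2.$$
Put $\kappa=\delta/(4(6k+5))$. Truncate the Taylor series in $t$ of the coefficients of this product, separate real and imaginary parts, and substitute $t=\varphi_j^{-1}(x)$. We obtain tame polynomials $U_j,V_j$, of degree at most $k$ in $y$, such that every coefficient in $y$ of
$$G+c_j-U_j^2-V_j^2$$
is at most $\kappa$ in absolute value on $\varphi_j([-2,2]^{r-1})$. By tameness, these coefficients are at most $2^{\mathrm{poly}}$ on all of $X$.

To combine the local approximations, set
$$w_j=1+\sum_i\big(\varphi_j^{-1}(x)\big)_i^{2q},\qquad \chi_j=\frac{1/w_j}{\sum_l1/w_l}.$$
The cells cover $X$, so $\sum_l1/w_l\ge1/r$ on $X$. At points of $X$ outside $\varphi_j([-2,2]^{r-1})$, it follows that $\chi_j\le r4^{-q}$. For a suitable $q\le\mathrm{poly}$, we get
$$G+\sum_j\chi_j\,(c_j-U_j^2-V_j^2)=\sum_{i=0}^{2k}E_i(x)y^i,\qquad |E_i|<2\kappa\ \text{ on }X.\tag{5}$$
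The strict inequalities survive small perturbations. We may thus assume that the $c_j\in[0,\delta/8]$ are rational, and that $U_j$, $V_j$ and the polynomials defining $w_j$ have rational coefficients.

The functions $\chi_j$ and $3\kappa\pm E_i$ are quotients of tame polynomials in $r-1$ variables, with denominator $\sum_l\prod_{m\ne l}w_m\ge1$. Their numerators are at least $\kappa$ on $X$. Now substitute $(x,y)=\zeta$. The induction hypothesis, applied to the numerators and the denominator, derives
$$0\preceq\chi_j,\qquad |E_i|\preceq3\kappa.$$
Lemma 1(a) derives $|y^i|\preceq1$ and $|U_j|,|V_j|\preceq2^{\mathrm{poly}}$. After rescaling, Lemma 1(c) derives $-\kappa\preceq U_j^2$ and $-\kappa\preceq V_j^2$. Since $\sum_j\chi_j=1$, identity (5) yields
$$F\succeq\tfrac\delta2-\tfrac\delta8-\tfrac\delta8-2\kappa-3(2k+1)\kappa=0.$$
We used the induction hypothesis $\mathrm{poly}$ times and added $\mathrm{poly}$ further gates. ∎

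## IV. Differences of posynomials on the positive orthant

### A. Localization

Let $\omega_1,\dots,\omega_J$ be monomials with exponents bounded in absolute value by an integer $D'\ge1$, where $J\le\mathrm{poly}$ and $D'\le2^{\mathrm{poly}}$. Assume that the sets
$$C_j=\{z\in\mathbb R^n_{>0}:\ \omega_l(z)\le\omega_j(z)\text{ for all }l\}$$
are nonempty. Put $\Theta=n(nD')^n$. For $\gamma\in\{1,\frac12,\frac14,\dots\}$, define
$$W_j=\sum_l(\omega_l/\omega_j)^{\Theta/\gamma}.$$
Then $1\preceq W_j$ and $\sum_j1/W_j=1$.

We write $a\preceq_jb$ if there are integers $c\le2^{\mathrm{poly}}$ and $p\le\mathrm{poly}$, *independent of $\gamma$*, such that for every $\gamma$ the relation
$$a\preceq b+c\gamma W_j^p$$
can be derived with a number of gates polynomial in $N$ and $\log(1/\gamma)$. Since $1\preceq W_j$, we may add $\mathrm{poly}$ relations of this kind with positive multipliers at most $2^{\mathrm{poly}}$. All monomials and polynomials in the next lemma have coefficients in $\mathbb F$.

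**Lemma 3 (Localization and gluing).** *Put $\beta=1/(16n)$.*

(i) *If a monomial $\mu$ has exponents bounded by $D'$ and $\mu\le1$ on $C_j$, then $\mu\preceq_j1$, with $c=p=1$.*

(ii) *Let $\mu_1,\dots,\mu_r$, with $r\le n+1$, be monomials with exponents bounded by $D'$ such that $|\mu_i-1|\le\beta$ on $C_j$. If $F$ is tame and $F\ge2^{-\mathrm{poly}}$ on $[1-2\beta,1+2\beta]^r$, then $0\preceq_jF(\mu_1,\dots,\mu_r)$.*

(iii) *If $\delta\ge2^{-\mathrm{poly}}$ is rational and $\delta\preceq_ja$ for all $j$, then $0\preceq a$ is derived with $\mathrm{poly}$ gates.*

*Proof.* (i) Maximizing $\log\mu$ on $C_j$ is a feasible linear program in $\log z$, with value at most 0. Take a basic optimal dual solution and clear its denominators by Cramer's rule. This gives
$$\mu^k=c_0\prod_l(\omega_l/\omega_j)^{k_l},\qquad 0<c_0\le1,$$
with integers $1\le k\le\Theta$ and $k_l\ge0$ such that $\sum_lk_l\le\Theta$. Raising to the power $\Theta/\gamma$, we derive $\mu^{k\Theta/\gamma}\preceq W_j^{k\Theta}$ by Lemma 1(a),(b). Lemma 1(b) then gives $\mu^{1/\gamma}\preceq W_j$.

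Repeated use of $1+2t\preceq(1+t)^2$, for computed $t$, derives $W_j\preceq(1+\gamma W_j)^{1/\gamma}$. Another application of Lemma 1(b) gives $\mu\preceq1+\gamma W_j$. All exponents enter the gate count only through their logarithms.

(ii) Apply (i) to $\mu_i/(1+\beta)$ and to $(1-\beta)/\mu_i$. Together with $1-\gamma W_j\preceq1/(1+\gamma W_j)$, this gives
$$|\mu_i-1|\preceq\beta R,\qquad R=1+2\gamma W_j/\beta.$$
Put $\zeta_i=(\mu_i-1)/(\beta R)$, so that $|\zeta_i|\preceq1$. Write $F(1+\beta\zeta)=\sum_\alpha f_\alpha\zeta^\alpha$. Proposition 1 derives $0\preceq F(1+\beta\zeta)$. Moreover,
$$F(\mu)-F(1+\beta\zeta)=\sum_\alpha f_\alpha\zeta^\alpha\,(R^{|\alpha|}-1).$$
Here $|\zeta^\alpha|\preceq1$, and the binomial formula gives
$$0\preceq R^{|\alpha|}-1\preceq(1+2/\beta)^{|\alpha|}\gamma W_j^{|\alpha|}.$$
This proves (ii).

(iii) We may use the same $c$ and $p$ for all $j$, with $p$ a power of two. Put $Z_q=\sum_jW_j^{-q}$. Dividing the $j$th relation by $W_j^p$ and summing gives
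$$\delta Z_p-Jc\gamma\preceq aZ_p.$$
For computed $s,t$, the identity $s^2-st+t^2=(s^3+t^3)/(s+t)$ derives $st\preceq s^2+t^2$. Hence $Z_q^2\preceq2JZ_{2q}$. Since $Z_1=1$, we derive $(2J)^{1-p}\preceq Z_p$. Now fix $\gamma\le\delta(2J)^{-p}/c$ with $\log(1/\gamma)\le\mathrm{poly}$. Then $0\preceq aZ_p$, and we divide by $Z_p$. ∎

### B. The main theorem

**Theorem 1 (Short subtraction-free circuits).** *For every $n$ there is a constant $c_n$ with the following property. Let $P,Q$ be posynomials in $n$ variables, with $K$ terms in total and integer exponents of absolute value at most $D$, where $D\ge2$. Let $0<\varepsilon\le1$, and assume that*
$$P\ge(1+\varepsilon)Q\quad\text{on }\mathbb R^n_{>0}.$$
*Then $P-Q$ is computed by a subtraction-free circuit of size at most $(K+\log D+\log(1/\varepsilon))^{c_n}$. Its constants can be taken in the field generated by the coefficients of $P$ and $Q$.*

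*Proof.* Take $N=K+\log D+\log(1/\varepsilon)$. Let $m_1,\dots,m_K$ be the terms, and let $S$ be their sum. Choose a rational $\delta\in[\varepsilon/12,\varepsilon/6]$. Since $P-Q\ge\varepsilon S/3$, the function
$$f=P-Q-\delta S=\sum_ks_km_k,\qquad |s_k|\le2,$$
satisfies $f\ge\delta S$. Set
$$\kappa=\frac{\delta}{20K},\qquad B=\max\{4n^2,\,2\log(1/\kappa)\},\qquad \beta'=\frac{\beta}{4n^2},\qquad \Lambda=(2nD)^{n+1}.$$

*Step 1: the regions.* Choose levels $0=\tau_0<\tau_1<\cdots$, with each $e^{\tau_i}$ rational, such that
$$\tfrac12\beta'\max(1,\tau_i/B)\le\tau_{i+1}-\tau_i\le\beta'\max(1,\tau_i/B).$$
Stop at the first level above $B\Lambda^K$. There are $\mathrm{poly}$ levels.

Consider the nonconstant monomials of the form $\psi=e^{\tau_i}m_k/m_l$. The equations $\psi=1$ define $\mathrm{poly}$ hyperplanes in the variable $u=\log z$. As $n$ is fixed, they determine $J\le\mathrm{poly}$ closed full-dimensional regions $C_j$. Let $\omega_j$ be the product of those $\psi$ that are at least 1 on $C_j$. Then $\omega_j\le\prod_\psi\max(1,\psi)$, with equality exactly on $C_j$. We are therefore in the setting of Section IV-A, and we take $D'\ge4n^2D$.

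Fix $j$ and a rational interior point $z^*=e^{u^*}$ of $C_j$. Renumber so that $m_1$ is a largest term at $z^*$, and write
$$m_k/m_1=\exp\big(-t_k+\langle v_k,u-u^*\rangle\big),\qquad t_k\ge0,\quad v_k\in\mathbb Z^n.$$
We shall prove that
$$0\preceq_jf/m_1.\tag{6}$$
Multiplying (6) by $m_1/S\preceq1$ gives $\delta\preceq_j(P-Q)/S$. Lemma 3(iii) then proves the theorem.

Let $I=\{k:t_k\le B\}$. Some level lies in $[B-1,B]$. For $k\notin I$ we thus have $m_k/m_1\le e^{1-B}\le\kappa$ on $C_j$, and Lemma 3(i) gives
$$m_k/m_1\preceq_j\kappa\qquad(k\notin I).\tag{7}$$

*Step 2: local coordinates.* The terms outside $I$ may grow quickly just outside $C_j$, and the coordinates must take this into account. By the pigeonhole principle, there is $\Gamma\in\{B,B\Lambda,\dots,B\Lambda^K\}$ such that no $t_k$ lies in $(\Gamma,\Lambda\Gamma]$. Define
$$\mathcal B=\operatorname{conv}\Big\{\pm\frac{v_k}{\max(1,t_k/B)}:\ t_k\le\Gamma\Big\},\qquad V=\operatorname{span}\{v_k:k\in I\}.$$
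The choice of levels ensures that
$$|\langle v,u-u^*\rangle|\le\beta'\qquad(v\in\mathcal B,\ e^u\in C_j).\tag{8}$$

The finite set $\mathcal L=\mathbb Z^n\cap V\cap2n\mathcal B$ contains $v_k$ for all $k\in I$. Choose a basis $b_1,\dots,b_r$ of $V$ in $\mathcal L$ that spans a parallelotope of maximal volume. By Cramer's rule, every element of $\mathcal L$ has coordinates in $[-1,1]$ in this basis.

Every $v\in\mathcal B\cap V$ has coordinates in $[-2n,2n]$. To see this, expand $v$ in a basis chosen among the $v_k$, $k\in I$, and round its coefficients to the nearest integers. The rounded vector lies in $(1+n/2)\mathcal B$, hence in $\mathcal L$. The remainder is a combination of at most $n$ elements of $\mathcal L$ with coefficients in $[-\frac12,\frac12]$.

Introduce the monomials $y_i=(z/z^*)^{b_i}$ and, for $k\in I$, $\mu_k=(z/z^*)^{v_k}$. On the orthant,
$$m_k/m_1=e^{-t_k}\mu_k,\qquad \mu_k=y^{\theta^{(k)}},$$
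where $e^{-t_k}\in\mathbb F$ and $\theta^{(k)}\in[-1,1]^r$ is rational. Put $Y=[1-2\beta,1+2\beta]^r$. We claim that, with $y$ regarded as a free variable,
$$\sum_{k\in I}s_ke^{-t_k}y^{\theta^{(k)}}\ge\delta-2K\kappa\qquad(y\in Y).\tag{9}$$

Given $y\in Y$, the linear form on $V$ sending $b_i$ to $\log y_i$ is bounded by $2n^2$ on $\mathcal B\cap V$. By the Hahn–Banach theorem, it extends to the span of $\mathcal B$ with the same bound on $\mathcal B$. For $t_k\le\Gamma$, its absolute value at $v_k$ is at most
$$2n^2\max(1,t_k/B)\le\tfrac12\max(B,t_k)\le\Gamma/2.$$
Represent the extension as $\langle\cdot,w\rangle$ by solving a nonsingular square subsystem of the equations at these $v_k$, with the other coordinates of $w$ set to zero. Cramer's rule gives $|\langle v_l,w\rangle|\le\Lambda\Gamma/2$ for every $l$.

It follows that $|\langle v_k,w\rangle|\le t_k/2$ for every $k\notin I$, whether $t_k\le\Gamma$ or $t_k>\Lambda\Gamma$. At the point $u^*+w$, the monomials $y_i$ take the prescribed values, and $m_k/m_1\le e^{-B/2}\le\kappa$ for $k\notin I$. Since $f/m_1\ge\delta$ at that point, (9) follows.

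*Step 3: replacing monomials by tame polynomials.* Fix $k\in I$. Choose $\sigma_0,\sigma_1,\ldots\in\{0,1\}^r$ so that all the vectors
$$\theta_0=\theta^{(k)}-\sigma_0,\qquad \theta_{s+1}=2\theta_s+\sigma_{s+1}$$
lie in $[-1,0]^r$. Define
$$\nu_0=\mu_ky^{-\sigma_0},\qquad \nu_{s+1}=\nu_s^2\,y^{\sigma_{s+1}}.$$
These are monomials in $z$, and $\nu_s=y^{\theta_s}$ on the orthant. Their exponents are therefore bounded by $4n^2D$. By (8), the logarithms of all $\nu_s$ and $y_i$ are at most $2n^2\beta'=\beta/2$ in absolute value on $C_j$. Thus Lemma 3(ii) applies to each tuple $(\nu_s,y_1,\dots,y_r)$.

Put $\eta=\kappa^2$ and $q=\lceil\log_2(1/\eta)\rceil$. Let $p_s$ be a tame Taylor polynomial of $y^{\theta_s}$ at $(1,\dots,1)$, with error at most $\eta/10$ on $Y$. Its coefficients are rational.

Consider free variables $v\in[1-2\beta,1+2\beta]$ and $y\in Y$, and put $v'=v^2y^{\sigma_{s+1}}$. The numbers $v$, $y^{\theta_s}$ and $y^{\sigma_s}$ lie in $[\frac78,\frac87]$, and
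$$v'-y^{\theta_{s+1}}=y^{\sigma_{s+1}}(v+y^{\theta_s})(v-y^{\theta_s}).$$
Hence $\frac32|v-y^{\theta_s}|\le|v'-y^{\theta_{s+1}}|\le\frac23$. The following polynomial inequalities therefore hold on the box:
$$\tfrac12(v'-p_{s+1})^2-(v-p_s)^2+\eta\ge\eta/2,\qquad 1-(v-p_q)^2\ge\tfrac13.$$
By Lemma 3(ii), the functions $\Xi_s=(\nu_s-p_s(y))^2$ satisfy
$$\Xi_s\preceq_j\tfrac12\Xi_{s+1}+\eta\quad(0\le s<q),\qquad \Xi_q\preceq_j1.$$
Adding these relations with weights $2^{-s}$ gives $\Xi_0\preceq_j3\eta$.

On the same box we have
$$2\kappa+(v-p_0)^2/\kappa\pm y^{\sigma_0}(v-p_0)\ge\kappa.$$
Put $\pi_k=y^{\sigma_0}p_0$. One more application of Lemma 3(ii) yields
$$\pm\big(\mu_k-\pi_k(y)\big)\preceq_j5\kappa.\tag{10}$$
Note also that $|\pi_k-y^{\theta^{(k)}}|\le\kappa$ on $Y$.

*Step 4: conclusion.* By (9), the tame polynomial $F=\sum_{k\in I}s_ke^{-t_k}\pi_k$ is at least $\delta-4K\kappa=4\delta/5$ on $Y$. Lemma 3(ii) gives $\delta/2\preceq_jF(y)$. Relations (7) and (10) give $F(y)-10K\kappa\preceq_jf/m_1$. Since $10K\kappa=\delta/2$, we obtain (6). ∎

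**Example 1.** Neither logarithm can be removed from the bound, by the degree argument of [4, Section 8]. A univariate circuit of size $s$ computes a quotient $A_1/A_2$ of polynomials with nonnegative coefficients and degree at most $2^s$. Thus $z^D$ needs $\log_2D$ gates.

Next, $1+z^2-2z\cos\theta$ satisfies the hypothesis with $\varepsilon$ of order $\theta^2$, for small $\theta>0$. The equation $A_1(e^{i\theta})=0$ forces $\deg A_1\ge\pi/\theta$. Hence $s\ge\frac12\log_2(1/\varepsilon)-O(1)$. The same degree bound shows that a formula, which cannot reuse results, needs size $\Omega(\varepsilon^{-1/2})$.

### C. Subtraction-free complexity in fixed dimension

**Corollary 1.** *Fix $n$. Let $f_1,f_2\in\mathbb Z[z_1,\dots,z_n]$ be coprime, of degree at most $d$, with coefficients of at most $\tau$ bits, where $d,\tau\ge2$. If $f_1/f_2$ has a subtraction-free expression, then it has a subtraction-free circuit of size $(d+\tau)^{O(1)}$ with positive integer constants.*

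*Proof.* Write $f_1/f_2=A_1/A_2$, where $A_1,A_2$ are polynomials with nonnegative coefficients. By coprimality, $A_1=f_1f_3$ for some real polynomial $f_3$. Let $S(f)$ be obtained from $f$ by replacing each coefficient by its absolute value.

Newton polytopes add under multiplication, so every exponent of $S(f_1)S(f_3)$ lies in the Newton polytope of $A_1$. The weighted arithmetic–geometric mean inequality gives a constant $C$ with
$$S(f_1)S(f_3)\le CA_1\le C|f_1|\,S(f_3)$$
on the orthant. In particular $f_1$ has constant sign, which we may take positive. Then $\varepsilon^*=\inf f_1/S(f_1)$ lies in $(0,1]$.

Eliminate the quantifiers from the formula "$f_1(z)\ge tS(f_1)(z)$ for all $z>0$". This produces integer polynomials in $t$ with coefficients of $\tau d^{O(n)}$ bits [16, Chapter 14]. The endpoint $\varepsilon^*$ is a root of a nonzero one, so $\log(1/\varepsilon^*)\le\tau d^{O(n)}$.

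The positive and negative parts of $f_1$ satisfy $P\ge(1+\varepsilon^*)Q$ and have at most $(d+1)^n$ terms. If $Q=0$ there is nothing to prove, and otherwise Theorem 1 applies with $\mathbb F=\mathbb Q$. Treat $f_2$ in the same way and divide. ∎

## V. Global optimization of DLSE networks

In this section the networks have rational parameters, $\mathcal K\subset\mathbb R^n$ is a nonempty polytope given by $m$ rational inequalities, and $\varepsilon\in(0,\frac12)$ is rational. The total binary length of the input is $L$. The design problem of [1] is to compute
$$d^\star=\min_{x\in\mathcal K}d(x).\tag{11}$$

### A. Fixed dimension

We allow further constraints given by networks. We use the following result [17]: the solvability over $\mathbb R^n$ of $s$ polynomial inequalities of degree at most $\Delta\ge2$, with coefficients of $\tau$ bits, can be decided in time $(s\Delta)^{O(n)}\tau^{O(1)}$.

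**Theorem 2 (Global design).** *Let $d_0,\dots,d_p\in\mathrm{DLSE}_T$ have $K$ hidden neurons in total. Assume that the problem*
$$\min\{d_0(x):\ x\in\mathcal K,\ d_i(x)\le0\ \text{ for }1\le i\le p\}$$
*is feasible, with value $d_0^\star$. In time $(K+m+\log(1/\varepsilon))^{O(n)}L^{O(1)}$, a deterministic algorithm finds a rational $\hat x\in\mathcal K$ such that*
$$d_0(\hat x)\le d_0^\star+\varepsilon T,\qquad d_i(\hat x)\le\varepsilon T\quad(1\le i\le p).$$

*Proof.* Dividing the networks by $T$, we may assume $T=1$. Put $B=\lceil\log_2(100K/\varepsilon)\rceil$. For each ordered pair $\ell,\ell'$ of affine functions in the same component, with $\ell-\ell'$ nonconstant, take the hyperplanes $\ell-\ell'=0$ and $\ell-\ell'=B$. They determine $K^{O(n)}$ closed regions, which we list by linear programming, inserting one hyperplane at a time.

On a given region, each component has a largest affine function $\ell_1$ and equals $\ell_1+\log\sum_ke^{\ell_k-\ell_1}$. Each difference $\ell_k-\ell_1$ stays either in $(-\infty,-B]$ or in $[-B,0]$. Delete the terms of the first kind. In the others, replace the exponential by a Taylor polynomial of degree $O(B)$ with error at most $e^{-B}$. The sum, which lies in $[1,K]$, changes by at most $\varepsilon/100$.

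Next, replace the logarithm on $[\frac12,2K]$ by its Taylor polynomial at $2K$ of degree $O(KB)$, with the constant term rounded. On the region, each $d_i$ is then within $\varepsilon/8$ of a rational polynomial $\pi_i$ of degree $O(KB^2)$, with coefficients of $L^{O(1)}$ bits.

For a rational $\lambda$, consider the statement that some region contains a point of $\mathcal K$ with $\pi_0\le\lambda$ and $\pi_i\le\varepsilon/8$ for all $i\ge1$. By [17], it can be decided within the stated time. It is true for $\lambda\ge d_0^\star+\varepsilon/8$, and the networks are bounded by $2^{L^{O(1)}}$ on $\mathcal K$. Bisection therefore finds $\lambda\le d_0^\star+\varepsilon/4$ for which it is true. Every witness satisfies $d_0\le d_0^\star+3\varepsilon/8$ and $d_i\le\varepsilon/4$.

Finally, bisect a box containing $\mathcal K$, using the same test to retain a witness. The networks have Lipschitz constants at most $2^{L^{O(1)}}$. After $L^{O(1)}$ bisections, each varies by at most $\varepsilon/2$ on the box. Linear programming gives a rational point of $\mathcal K$ in that box, which we take as $\hat x$. ∎

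For problem (11), Theorem 1 provides the matching lower bound in the form of an identity. Write $\mathcal K=\{x:\langle a_i,x\rangle\le b_i,\ 1\le i\le m\}$ with integer vectors $a_i$. In the variables of (1), the functions $\mu_i=e^{\langle a_i,x\rangle-b_i}$ are monomials.

**Corollary 2 (Certificate of global optimality).** *Fix $n$, and let $P,Q$ be as in (1). There is a positive integer $M$ of $L^{O(1)}$ bits such that*
$$\Phi=\Big(1+\frac{\varepsilon}{3m}\sum_i\mu_i^M\Big)P-e^{d^\star/T-2\varepsilon/3}\,Q$$
*has a subtraction-free circuit of size $L^{O(1)}$, with positive real constants. The positivity of $\Phi$ implies that $d\ge d^\star-\varepsilon T$ on $\mathcal K$.*

*Proof.* Let $R$ be the factor in front of $P$. On $\mathcal K$ we have $R\le e^{\varepsilon/3}$, which gives the last assertion.

Let $v(x)=\max\{0,\max_i(\langle a_i,x\rangle-b_i)\}$. Hoffman's bound [18] gives $\operatorname{dist}(x,\mathcal K)\le2^{L^{O(1)}}v(x)$. Since $d$ is Lipschitz, there is $1\le A\le2^{L^{O(1)}}$ such that $d/T\ge d^\star/T-Av$ on $\mathbb R^n$. Take
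$$M=\big\lceil A\big(1+(3/\varepsilon)\log(3m/\varepsilon)\big)\big\rceil.$$
If $Av>\varepsilon/3$, then $\log R\ge Mv-\log(3m/\varepsilon)\ge Av$. Otherwise we use $R\ge1$. In both cases $RP\ge e^{d^\star/T-\varepsilon/3}Q$.

Theorem 1 therefore applies to $\Phi$ with margin $\varepsilon/3$. The number of terms and the logarithm of the largest exponent are $L^{O(1)}$. ∎

### B. Growing dimension

We use two results on graphs with $\nu$ vertices. For every $\delta>0$, it is NP-hard to approximate the maximum independent set within a factor $\nu^{1-\delta}$ [20]. Under the Exponential Time Hypothesis, the existence of a clique of size $k$ cannot be decided in time $\phi(k)\nu^{o(k)}$ for any computable $\phi$ [21].

Part (a) below is the standard comparison with the zero-temperature network. Part (b) shows that its leading constant cannot be improved.

**Theorem 3 (Limits in growing dimension).** *Consider (11) with $n$ part of the input, and let $K$ be the number of neurons of $h_T$.*

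(a) *A point $\hat x\in\mathcal K$ with $d(\hat x)\le d^\star+T\log K+\varepsilon T$ can be found in polynomial time.*

(b) *For each fixed $\delta\in(0,1)$, it is NP-hard to find $\hat x\in\mathcal K$ with $d(\hat x)\le d^\star+(1-\delta)T\log K$. This holds even when $T=1$, $g_T=0$ and $\mathcal K$ is a cube.*

(c) *Under the Exponential Time Hypothesis, no algorithm finds $\hat x\in\mathcal K$ with $d(\hat x)\le d^\star+T/n^2$ in time $\phi(n)L^{o(n)}$, for any computable $\phi$.*

*Proof.* (a) We have $\max_k\ell'_k\le h_T\le\max_k\ell'_k+T\log K$. Thus $\min_k(g_T-\ell'_k)$ lies between $d$ and $d+T\log K$. We minimize it to accuracy $\varepsilon T$ by solving $K$ convex problems with the ellipsoid method [19].

(b) Take a graph with $K$ vertices and independence number $\alpha$. Introduce a variable $x_e\in[-1,1]$ for each edge, and give its two endpoints opposite signs $s_{v,e}=\pm1$. With $R=\lceil\log_2K\rceil$, put
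$$\ell'_v(x)=R\sum_{e\ni v}(s_{v,e}x_e-1),\qquad d=-\log\sum_ve^{\ell'_v}.$$
Each $\ell'_v$ is nonpositive on the cube. Those belonging to an independent set can vanish simultaneously, so $e^{-d^\star}\ge\alpha$.

For any $x$ in the cube, the set $I=\{v:\ell'_v(x)>-R\}$ is independent, and $e^{-d(x)}\le|I|+1$. From $\hat x$ we thus obtain an independent set of size $\max(|I|,1)\ge\alpha/(2K^{1-\delta})$. Now apply [20] with $\delta/2$.

(c) Take a graph on $\{1,\dots,\nu\}$ with at least one edge, and let $k\ge2$. Let $\Pi$ be the convex hull of the points $(i,i^2)$, and put $\lambda_i(s,t)=t-2is+i^2$. Checking the vertices of $\Pi$ shows that $\lambda_i\ge0$ on $\Pi$, and that $\lambda_i+\lambda_j\ge1$ for $i\ne j$.

Take $\mathcal K=\Pi^k$, so that $n=2k$, and write $x=(x_1,\dots,x_k)$ with $x_a\in\Pi$. With $T=1$, define
$$e^{-d(x)}=\sum_{a<b}\ \sum_{(i,j)}e^{-R(\lambda_i(x_a)+\lambda_j(x_b))}.$$
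The inner sum runs over ordered pairs of adjacent vertices, and $R=2\lceil\log_2(2K)\rceil$. If the graph has a clique of size $k$, then $e^{-d^\star}\ge\binom k2$. In that case $e^{-d(\hat x)}\ge\binom k2-\frac18$.

Call a term *active* if $\lambda_i(\hat x_a)+\lambda_j(\hat x_b)<\frac12$. Every term is at most 1, and the inactive ones sum to at most $\frac12$. Hence at least $\binom k2$ terms are active. For each $a$, at most one vertex $i$ has $\lambda_i(\hat x_a)<\frac12$. These vertices must therefore exist and be pairwise adjacent.

Inspecting $\hat x$ thus decides whether the graph has a clique of size $k$. Since $L=(k\nu)^{O(1)}$, the claim follows from [21]. ∎

## VI. Conclusions

In a fixed number of variables, the subtraction in a difference of posynomials can be removed at a cost polynomial in the number of terms and in the logarithms of the degree and of the inverse margin. DLSE surrogates with rational parameters and a fixed number of inputs can be minimized globally over polytopes in polynomial time, and the resulting bounds have short subtraction-free proofs. With many inputs, the smoothing error $T\log K$ is, to leading order and unless P = NP, the best guarantee available in polynomial time.

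We have not bounded the binary length of the constants in Theorem 1 or the time needed to construct the circuit. We also do not know whether its exponent $c_n$ can be taken linear in $n$, as in Theorem 2.

## References

[1] G. C. Calafiore, S. Gaubert, C. Possieri, "A universal approximation result for difference of log-sum-exp neural networks," arXiv:1905.08503, 2019.

[2] G. C. Calafiore, S. Gaubert, C. Possieri, "Log-sum-exp neural networks and posynomial models for convex and log-log-convex data," arXiv:1806.07850, 2018.

[3] H. A. Le Thi, T. Pham Dinh, "DC programming and DCA: thirty years of developments," *Math. Program.* 169, 2018.

[4] S. Fomin, D. Grigoriev, G. Koshevoy, "Subtraction-free complexity, cluster transformations, and spanning trees," *Found. Comput. Math.* 16, 2016.

[5] G. Pólya, "Über positive Darstellung von Polynomen," *Vierteljahrsschr. Naturforsch. Ges. Zürich* 73, 1928.

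[6] V. Powers, B. Reznick, "A new bound for Pólya's theorem with applications to polynomials positive on polyhedra," *J. Pure Appl. Algebra* 164, 2001.

[7] D. Handelman, "Positive polynomials and product type actions of compact groups," *Mem. Amer. Math. Soc.* 320, 1985.

[8] V. Chandrasekaran, P. Shah, "Relative entropy relaxations for signomial optimization," *SIAM J. Optim.* 26, 2016.

[9] M. Dressler, R. Murray, "Algebraic perspectives on signomial optimization," *SIAM J. Appl. Algebra Geom.* 6, 2022.

[10] S. Friedland, S. Gaubert, "Complexity of geometric programming in the Turing model and application to nonnegative tensors," arXiv:2301.10637, 2023.

[11] P. Pébay, J. M. Rojas, D. C. Thompson, "Optimizing $n$-variate $(n+k)$-nomials for small $k$," *Theoret. Comput. Sci.* 412, 2011.

[12] G. Jindal, M. Sagraloff, "Efficiently computing real roots of sparse polynomials," *Proc. ISSAC*, 2017.

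[13] Y. Yomdin, "Analytic reparametrization of semi-algebraic sets," *J. Complexity* 24, 2008.

[14] G. Binyamini, D. Novikov, "Complex cellular structures," *Ann. of Math.* 190, 2019.

[15] O. Viro, "Dequantization of real algebraic geometry on logarithmic paper," *European Congress of Mathematics*, vol. I, Birkhäuser, 2001.

[16] S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[17] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, Part I," *J. Symbolic Comput.* 13, 1992.

[18] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards* 49, 1952.

[19] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[20] D. Zuckerman, "Linear degree extractors and the inapproximability of max clique and chromatic number," *Theory Comput.* 3, 2007.

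[21] J. Chen, X. Huang, I. A. Kanj, G. Xia, "Strong computational lower bounds via parameterized complexity," *J. Comput. System Sci.* 72, 2006.

[22] "Virtual extended formulations from efficient optimization," arXiv:2612.21167, 2026.
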